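# The cost of disconnected regions in single-copy quantum state tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Kim showed that splitting a measurement circuit into $\ell$ disconnected regions increases their sample bound for rank-$r$ quantum state tomography (QST) by at most $2^\ell$. Here, we determine how far this factor can be reduced. We consider nonadaptive single-copy measurements on $\ell$ regions of $k$ qubits, with $2^k\ge\ell$, $n=k\ell$ and $d=2^n$. For $r\ge3$ and sufficiently small trace-norm error $\epsilon$, every protocol that is separable across the regions needs
$$\Omega\!\left(\frac{dr^2}{\epsilon^2}\min\{\kappa^{m},\epsilon^{-2}\}\right),\qquad m=\lfloor \log_2(d/r)/k\rfloor,$$
copies, where $\kappa\approx1.243$ is an explicit constant. Rank two obeys the same bound up to a logarithm. Independent random bases in the regions attain the bound up to a factor $O(\kappa^{3\ell/k}\log^6n)$, which reduces to $O(\log^6 n)$ at bounded rank. Thus $\kappa$ is the exact cost of a large region. Circuits of depth $O(k)$ can approach $\kappa$ arbitrarily closely, whereas Clifford circuits cannot go below $3/2$.

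## 1 Introduction

Quantum state tomography reconstructs an unknown density matrix from measurements on independent copies. We use the following formulation.

**Definition 1** ($(\epsilon,\delta)$-QST). A protocol performs $(\epsilon,\delta)$-QST at rank $r$ if its output $\hat\rho$ satisfies $\Pr(\|\hat\rho-\rho\|_{\rm tr}>\epsilon)\le\delta$ for every state $\rho$ of rank at most $r$. Its sample complexity $T$ is the number of copies it measures.

With unrestricted nonadaptive single-copy measurements, the optimal sample complexity is $\Theta(dr^2/\epsilon^2)$ [2–5]. Cho and Kim [1] showed that circuits of depth $O(\log n)$ attain this rate at full rank, and attain it up to a factor $\log d$ at every rank.

Their two results treat connectivity very differently. At full rank, the circuit may consist of about $n/\log n$ disconnected blocks at only constant cost. At rank $r$, the bound for a circuit with $\ell$ disconnected regions carries a factor $2^\ell$ [1, Appendix E].

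A sharper variance calculation would not remove this factor. For independent random Clifford regions and a pure product state, the matrix variance of the inverse-shadow estimator really is of order $2^\ell d$. However, a different estimator learns pure states nearly optimally from single-qubit measurements [6]. It is therefore unclear whether the factor $2^\ell$ is due to the estimator, the Clifford gates, or the missing connections.

### 1.1 Contributions

We separate these three effects for nonadaptive protocols with $2^k\ge\ell$, which is the block-size regime of the full-rank theorem of [1].

First, the missing connections have an unavoidable cost for mixed states. At high accuracy it is a factor $\kappa\approx1.243$ for each of the $m$ regions left over once $\log_2 r$ qubits are set aside. We prove a lower bound and an upper bound whose exponents differ by at most $3\ell/k$. The exponent $m$ interpolates between $\ell-1$ at small rank and $0$ at full rank.

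Second, the overhead saturates at $\epsilon^{-2}$, up to a factor $\log^6n$. In particular, at constant accuracy a single layer of disconnected Clifford blocks performs QST with $O(dr^2\log^6n)$ copies at every rank.

Third, Clifford gates have a cost of their own. At high accuracy they lose at least $3/2$ per region, whatever the post-processing. Shallow non-Clifford circuits achieve any fixed constant above $\kappa$.

The upper bound combines two constructions. A matrix random walk locates the support of $\rho$ with no exponential overhead. An unbiased estimator assembled from conditional states then recovers the remaining matrix elements. Our results concern samples and circuit depth, and we do not claim efficient classical post-processing. Related work and the sources of our tools are discussed in Appendix A.

## 2 Preliminaries

The system consists of $\ell$ regions of dimension $q=2^k$, so $d=q^\ell$. Throughout, we assume
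$$k\ge2,\qquad n\ge4,\qquad q\ge\ell,$$
and we write
$$m=\lfloor\log_q(d/r)\rfloor,\qquad m'=\min\{\ell,\ m+3\ell/k\}.$$
The symbols $\log$ and $\ln$ denote binary and natural logarithms, and $\|\cdot\|_p$ is the Schatten norm.

Let $G$ be an exponential random variable of mean one. Define
$$\varphi(a)=\mathbb E\,\frac{G}{aG+1-a},\qquad \kappa=\Big(\min_{0\le a\le1}\varphi(a)\Big)^{-1}.\tag{1}$$
We have $\varphi(0)=\varphi(1)=1$, and $\varphi<1$ in between by Jensen's inequality. Numerically, the minimizer is $a_*\approx0.58$ and $\kappa\approx1.243$.

We record a measurement outcome as a vector $v=v_1\otimes\cdots\otimes v_\ell$ with $\|v_j\|^2=q$. A probability law on such vectors with $\mathbb E\,vv^\dagger=I$ defines a POVM. Expectations over its outcomes on a state $\rho$ are
$$\mathbb E_\rho f=\mathbb E[f(v)\,v^\dagger\rho v].$$
A *dual* is a square-integrable, Hermitian-matrix-valued function $D(v)$ with $\mathbb E[D(v)\,v^\dagger Av]=A$ for all $A$. Equivalently, it is an unbiased single-copy estimator of every state.

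## 3 Measurement ensembles

A protocol is *nonadaptive* if its POVMs are chosen, possibly at random, before any copy is measured. It is *separable* if each POVM is a coarse-graining of one with product vectors as above. This allows arbitrary gates and ancillas inside each region, and classical communication between regions while a copy is measured.

A *stabilizer* protocol is a separable protocol in which every $v_j$ is proportional to a stabilizer state. The circuits of [1], cut into $\ell$ equal regions, are of this type.

For the upper bounds, each region applies an independent random unitary $U_j$ and is read out in the computational basis, so $v_j=\sqrt q\,U_j^\dagger|b_j\rangle$. We use three ensembles, each with an associated constant $\lambda$.

| Ensemble in each region | Depth on a line | $\lambda$ |
|---|---|---|
| Haar measure | $2^{O(k)}$ | $\kappa$ |
| Shallow ensemble of Appendix F, for fixed $\xi\in(0,1/2]$ | $O_\xi(k)$ | $\kappa+\xi$ |
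| Clifford group $\mathrm{Cl}(k)$ | $O(k)$ | $2$ |

In all three cases, $v_j$ is drawn from an exact state 3-design [18]. The usual shadow estimator on one region is the dual $S(v_j)=(1+1/q)v_jv_j^\dagger-I$. For a state $\sigma$ on that region, the Haar third moment gives the standard identity (see, e.g., [19])
$$\mathbb E_\sigma[S\otimes S]=(I\otimes I+\sigma\otimes I+I\otimes\sigma)\,\frac{(q+1)F-I}{q+2},\tag{2}$$
where $F$ is the swap. In particular, $\mathbb E_\sigma S^2=qI+(q-1)\sigma$. On the whole system we write $S(v)=\bigotimes_jS(v_j)$, and $\|S(v)\|_{\rm op}=d$.

## 4 Sample complexity analyses

We first show that no choice of gates or estimator removes the exponential overhead from nonadaptive protocols.

**Theorem 1** (Lower bound). *Let $3\le r\le d$ and $\epsilon\le10^{-6}$. Every nonadaptive separable protocol for $(\epsilon,1/3)$-QST at rank $r$ has*
$$T=\Omega\!\left(\frac{dr^2}{\epsilon^2}\,\Lambda\right),\qquad\Lambda=\min\{\kappa^m,\epsilon^{-2}\}.$$
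*For nonadaptive stabilizer protocols, $\kappa$ may be replaced by $3/2$. For $r=2$, both statements hold with $\Lambda/\ln(1+\Lambda)$ in place of $\Lambda$.*

*Proof sketch.* One component of the hard state is close to a random pure product state on $m$ regions. Its outcome density is a product of $m$ independent factors, and is exponentially small on most outcomes. For a pure state those outcomes would still be informative, because their shot noise is also small. We add a second component, of rank at most two, that covers them with noise. The information about a perturbation of size $\epsilon$ then falls by a factor of order $\varphi(a)^m+\epsilon^2$, where $a$ is a parameter of the second component. Choosing $a=a_*$ and applying Fano's inequality gives the result [Appendix B]. ∎

Both terms in the minimum can be attained.

**Theorem 2** (Upper bound). *Measure every copy with one of the ensembles of Section 3, and let $\lambda$ be its constant. For all $1\le r\le d$, $\epsilon\in(0,1)$ and $\delta\le1/3$, the outcomes suffice for $(\epsilon,\delta)$-QST at rank $r$ with*
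$$T=O\!\left(\frac{dr^2}{\epsilon^2}\,\min\Big\{\lambda^{m'}+\log^6n,\ \frac{\log^6n}{\epsilon^2}\Big\}\log\frac1\delta\right).$$
*The implied constant is absolute, except that it depends on $\xi$ for the shallow ensemble.*

*Proof sketch.* The second moment of $S$ can be exponentially large in a few rows. Compressed to a subspace on both sides, however, it has no exponential overhead. We exploit this with a matrix random walk that freezes each eigendirection when its eigenvalue leaves $(-1,1)$. Few directions freeze, but they carry most of the weight of $\rho$. Iteration gives a projector $\Pi$ of rank at most $r$ with $\operatorname{Tr}(\Pi\rho)\ge1-\gamma$, using $O(dr^2\gamma^{-2}\log^6n)$ copies [Appendix C].

If $\gamma$ is of order $\epsilon^2$, it suffices to estimate $\Pi\rho\Pi$, which gives the second term. If $\gamma$ is of order $\epsilon$, we need all of $\rho\Pi$. For this we construct a dual with $\mathbb E_\rho\operatorname{Tr}(\Pi D^2)=O(rd\lambda^{m'})$ for every $\rho$ [Appendix D], which gives the first term. The proof is completed in Appendix E. ∎

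For Haar regions, $r\ge3$ and $\epsilon\le10^{-6}$, the two theorems agree up to a factor $O(\kappa^{3\ell/k}\log^6n)$. If $r\le q^{O(1)}$ or $\ell=O(k)$, then $m'=m+O(1)$ and the gap is only $O(\log^6n)$. If in addition $\log^6n\le\kappa^m\le\epsilon^{-2}$, the optimal nonadaptive separable sample complexity is
$$T=\Theta\!\left(\kappa^m\,dr^2/\epsilon^2\right).$$

## 5 Discussion

For nonadaptive protocols with $2^k\ge\ell$, the factor $2$ per region in [1] can be lowered to $\kappa$ and no further. The same constant persists across ranks, with one fewer region contributing each time $r$ grows by a factor $q$. Blocks of size $k=\Theta(\log n)$, which are optimal at full rank, therefore lose a factor $2^{\Theta(n/\log n)}$ at rank three and sufficiently high accuracy. In that regime, non-Clifford blocks of depth $O(\log n)$ outperform all Clifford blocks by a factor exponential in $\ell$.

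Several questions remain. The optimal constant for Clifford regions lies in $[3/2,2]$, and we have not determined it. We do not know whether the factors $\kappa^{3\ell/k}$ and $\log^6n$ are needed. Our final dual is obtained from a minimax theorem, and a fast construction would be useful. Finally, Theorem 1 does not cover measurements that depend on the outcomes of earlier copies.

## Appendix A: Related work

**Connected shallow circuits.** Zhao [7] removed the factor $\log d$ from the rank-$r$ bound of [1] for the periodic two-layer circuit. Refs. [8, 9] reduced the number of measurement settings, and [8] extends its variance bound to $O(1)$ disconnected components. Like [9], we process nonadaptive data in successive batches.

**Disconnected regions.** The closest results are the $2^\ell$ bound of [1] and the distributed least-squares protocol of [10]. Block-local measurements were also analyzed in [11]. All of these are upper bounds that grow exponentially with the number of regions. For single-qubit measurements, pure states need $\widetilde O(d/\epsilon^2)$ copies [6], while general states need $10^n/\epsilon^2$ up to a factor $O(\sqrt n)$ [12].

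**Tools.** Our lower bound uses the hidden-randomness and $\chi^2$ method of [2, 5], with a different hard family. Optimizing the dual of an overcomplete POVM for a given state goes back at least to [13] and has been applied to shadows [14]. Worst-case optimization of duals is studied in [15]. The idea of freezing a random walk at a boundary comes from discrepancy theory [16]. Fact 1 below is King's argument for entanglement-breaking channels [17].

## Appendix B: Proof of Theorem 1

We condition on the random choices of the protocol. We also refine each POVM into product vectors, which can only help the estimator.

**The hard family.** Let $s=\max\{1,\lfloor r/4\rfloor\}$. Let $b=1$ if $r=2$, and $b=2$ otherwise. Then $s+b\le r$ and $r/8\le s\le d/4$. The first $\ell-m$ regions form a system $A$ of dimension $d_A\ge r$.

Draw a Haar-random isometry $J:\mathbb C^s\to A$ and independent Haar-random unit vectors $\psi_j$ on the other $m$ regions. Set $V=J\otimes\bigotimes_j\psi_j$ and $P=VV^\dagger$, and define
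$$\sigma_j=a_*\psi_j\psi_j^\dagger+(1-a_*)\frac{I-\psi_j\psi_j^\dagger}{q-1},\qquad \Sigma=\frac12\Big(\frac{I_A}{d_A}\otimes\bigotimes_j\sigma_j+\frac Id\Big).$$
Let $M=\sum_{i=1}^bu_iu_i^\dagger$, where the $u_i$ are independent centered complex Gaussian vectors with covariance $\Sigma$. We reveal $\theta=(J,(\psi_j),M)$ to the estimator after the measurements.

The unknown parameter is $H=(I-P)H_0$, where $H_0$ is a $d\times s$ matrix of independent centered complex Gaussians of variance $1/(ds)$. With $\eta=1000\epsilon$, put
$$X=V/\sqrt s+\eta H,\qquad R=XX^\dagger+M,\qquad\rho=R/\operatorname{Tr}R.$$
The state $\rho$ has rank at most $r$, and $\operatorname{Tr}R=1+\eta^2\|H\|_{\rm F}^2+\operatorname{Tr}M\ge1$.

**Information required.** Since $(I-P)(R-M)V=\eta H/\sqrt s$, we estimate $H$ by
$$\hat H=\frac{\sqrt s}{\eta}(I-P)\big[(1+\operatorname{Tr}M)\hat\rho-M\big]V.$$
By Markov's inequality, each of the bounds $\operatorname{Tr}M\le24$ and $\|H\|_{\rm F}^2\le12$ fails with probability at most $1/12$. Hence, with probability at least $1/2$, both hold and QST succeeds. In that case
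$$\|\hat H-H\|_{\rm tr}\le\frac{\sqrt s}\eta(25\epsilon+12\eta^2)\le\frac{\sqrt s}{20}.\tag{3}$$

A guess that is independent of $H$ given $\theta$ rarely satisfies (3). Indeed, $\mathbb E\|H\|_2^2\ge3/4$ and $\mathbb E\|H\|_4^4=(d-s)/(ds)\le1/s$. Hölder's inequality gives
$$\mathbb E\|H\|_{\rm tr}\ge\frac{(\mathbb E\|H\|_2^2)^{3/2}}{(\mathbb E\|H\|_4^4)^{1/2}}\ge0.6\sqrt s.$$
Anderson's inequality [20] states that translating a symmetric convex set cannot increase its centered Gaussian measure. The trace norm is $\sqrt s$-Lipschitz in the Frobenius norm, so Gaussian concentration bounds the success probability of such a guess by
$$\Pr\big(\|H\|_{\rm tr}\le\sqrt s/20\big)\le e^{-ds/4}.$$
Data processing for the event (3) now gives Fano's inequality in the form
$$I(H;\text{outcomes}\mid\theta)\ge ds/8-\ln2\ge ds/16,\tag{4}$$
where we used $d\ge16$.

**Information per copy.** The outcomes are independent given $(H,\theta)$. The left side of (4) is therefore at most the sum of the single-copy informations.

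Fix one POVM. Let $f(v)=v^\dagger Rv$ and $\bar f(v)=\mathbb E_Hf(v)$, and let $\alpha\ge1$ and $\bar\alpha$ be their integrals over $v$. Then
$$\alpha\,\mathrm{KL}\Big(\frac f\alpha\Big\|\frac{\bar f}{\bar\alpha}\Big)\le\mathbb E_v\Big[f\ln\frac f{\bar f}-f+\bar f\Big]\le\mathbb E_v\frac{(f-\bar f)^2}{\bar f}.$$
The first inequality drops $\alpha\ln(\alpha/\bar\alpha)-\alpha+\bar\alpha\ge0$, and the second uses $\ln x\le x-1$. Consequently,
$$I(H;v\mid\theta)\le\mathbb E_v\mathbb E_\theta\big[\operatorname{Var}_H(f)/\bar f\big].$$
Here nonadaptivity allows us to average over $\theta$ with $v$ fixed.

Set $W=\|V^\dagger v\|^2/s$ and $\omega=\|(I-P)v\|^2/d\le1$. The vector $H^\dagger v$ has independent Gaussian entries of variance $\omega/s$, so
$$\bar f=W+\eta^2\omega+v^\dagger Mv,\qquad \operatorname{Var}_Hf=\frac{2\eta^2\omega W+\eta^4\omega^2}{s}\le\frac{2\eta^2}s(W+\eta^2\omega).$$
Given $J$ and the $\psi_j$, the variable $v^\dagger Mv$ has the law of $(v^\dagger\Sigma v)\Gamma_b$, where $\Gamma_b$ is a sum of $b$ independent copies of $G$. Thus
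$$I(H;v\mid\theta)\le\frac{2\eta^2}s\,\mathbb E\frac Z{Z+\Gamma_b},\qquad Z=\frac{W+\eta^2}{v^\dagger\Sigma v}.\tag{5}$$

Write $W_j=|\psi_j^\dagger v_j|^2$ and $Q_j=v_j^\dagger\sigma_jv_j$. Then $W=W_A\prod_jW_j$, where $W_A$ is independent of the $\psi_j$ and has mean one. Also, $v^\dagger\Sigma v=(1+\prod_jQ_j)/2$. It follows that
$$\mathbb EZ\le2\prod_j\mathbb E[W_j/Q_j]+2\eta^2.\tag{6}$$

Represent $\psi_j$ as a normalized Gaussian vector. Then $W_j/Q_j$ has the law of $G\,g(\Gamma_{q-1})$, where $G$ is independent of $\Gamma_{q-1}$ and
$$g(x)=\Big[a_*G+\frac{(1-a_*)x}{q-1}\Big]^{-1}.$$
For fixed $G$, the Gamma densities and the concavity of $xg(x)$ give
$$\mathbb Eg(\Gamma_{q-1})=\frac{\mathbb E[\Gamma_{q-2}\,g(\Gamma_{q-2})]}{q-2}\le g(q-2)\le\frac{q-1}{q-2}\cdot\frac1{a_*G+1-a_*}.$$
Hence $\mathbb E[W_j/Q_j]\le\kappa^{-1}(q-1)/(q-2)$. Since $m\le q$ and $q\ge4$, Eq. (6) gives $\mathbb EZ\le2e^2\kappa^{-m}+2\eta^2=O(1/\Lambda)$.

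For $b=2$, the expectation in (5) is at most $\mathbb EZ$, because $\mathbb E\Gamma_2^{-1}=1$. For $b=1$, the density of $\Gamma_1$ is at most one, so
$$\mathbb E_{\Gamma_1}\frac Z{Z+\Gamma_1}\le\int_0^1\frac{Z\,dx}{Z+x}=Z\ln(1+1/Z).$$
This function is increasing and concave, so its mean is $O(\ln(1+\Lambda)/\Lambda)$. Comparing (4) with $T$ times (5) proves the bounds for separable protocols.

**Stabilizer protocols.** Draw each $\psi_j$ uniformly from the stabilizer states, and take $\sigma_j=\psi_j\psi_j^\dagger$. The argument is unchanged, except that $\mathbb E[W_j/Q_j]$ in (6) becomes $\Pr(W_j>0)$.

To compute this probability, which is also counted in [21], use Clifford invariance to take $v_j\propto|0^k\rangle$. Each $i$-dimensional affine subspace of $\mathbb F_2^k$ is the support of $2^{i(i+3)/2}$ stabilizer states. The overlap is nonzero exactly when the support is a linear subspace. With $\binom ki_2$ denoting the number of $i$-dimensional linear subspaces, the Gaussian binomial theorem gives
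$$\Pr(W_j>0)=\frac{\sum_i\binom ki_22^{i(i+3)/2}}{\sum_i\binom ki_22^{k-i}\,2^{i(i+3)/2}}=\frac{\prod_{i=0}^{k-1}(1+2^{i+2})}{2^k\prod_{i=0}^{k-1}(1+2^{i+1})}=\frac{2q+1}{3q}.$$
The $m$th power of this number is at most $e^{1/2}(2/3)^m$, which completes the proof. ∎

## Appendix C: Locating the support

This appendix uses only the estimator $S$ and Eq. (2), so it applies to all three ensembles. Let $C_0=e^8$.

**Lemma 1.** *For every state $\rho$ and every projector $P$ of rank at most $s$,*
$$\mathbb E_\rho\|PSP\|_{\rm F}^2\le C_0\,s^{3/2}d^{1/2}.$$

*Proof.* Define $\mathcal N(A)=\operatorname{Tr}(A)\,I\otimes I+A\otimes I+I\otimes A$ on one region, and let $K=\mathcal N^{\otimes\ell}(\rho)$. The map $\mathcal N$ is completely positive, so $K\succeq0$. Moreover, $K$ commutes with the swap $F_j$ of each region. Tensoring (2) gives
$$\mathbb E_\rho[S\otimes S]\prod_jF_j=K\prod_j\frac{q+1-F_j}{q+2}\preceq K.$$
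Therefore
$$\mathbb E_\rho\|PSP\|_{\rm F}^2\le\operatorname{Tr}[(P\otimes P)K]\le s^{3/2}\|K\|_4.$$

On one region, expand $\operatorname{Tr}[\mathcal N(A_1)\cdots\mathcal N(A_4)]$ into $81$ terms. Each has the form $q^i\operatorname{Tr}[\pi(A_1\otimes\cdots\otimes A_4)]$. Here $\pi$ is a permutation operator, and $i$ counts the output tensor factors that receive none of $A_1,\dots,A_4$. The coefficients sum to $q^2+30q+50$.

By multilinearity, $\operatorname{Tr}K^4$ is the tensor product of these expansions, evaluated on $\rho^{\otimes4}$. Each resulting trace is the expectation of a unitary and has modulus at most one. Hence
$$\|K\|_4\le(q^2+30q+50)^{\ell/4}\le d^{1/2}(1+8/q)^\ell\le C_0d^{1/2}.\qquad∎$$

**The walk.** The inputs are a projector $P_0$, a number of copies $N$, and a parameter $0<\tau\le N/d$. We work on the range of $P_0$ and start from $A_0=0$. For $t=1,\dots,N$, take a fresh snapshot $S_t$ and set
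$$A_t=A_{t-1}+\frac\tau NP_{t-1}S_tP_{t-1}.$$
Let $P_t$ be the spectral projector of $A_t$ for the interval $(-1,1)$. The walk keeps $P_0-P_N$ and discards $P_N$.

**Lemma 2.** *Suppose $\operatorname{rank}\rho\le r$, $\operatorname{rank}P_0\le s$ and $\operatorname{Tr}(P_0\rho)\le\mu$. Then*
$$\mathbb E\operatorname{Tr}(P_N\rho)\le\sqrt{2r\mu/\tau},\qquad\mathbb E\operatorname{rank}(P_0-P_N)\le2\tau\mu+\frac{C_0\tau^2s^{3/2}d^{1/2}}N.$$

*Proof.* The projector $P_{t-1}$ commutes with $A_{t-1}$. The increment is supported on its range and has norm at most one. An eigendirection that has left $(-1,1)$ therefore never changes again, so $P_t\preceq P_{t-1}$ and $\|A_t\|_{\rm op}\le2$.

By unbiasedness, and because $P_{t-1}\rho P_{t-1}$ has rank at most $r$,
$$2\mu\ge\mathbb E\operatorname{Tr}(\rho A_N)=\frac\tau N\sum_t\mathbb E\|P_{t-1}\rho P_{t-1}\|_{\rm F}^2\ge\frac\tau r\big(\mathbb E\operatorname{Tr}(P_N\rho)\big)^2.$$
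This is the first claim.

For the second, note that $\operatorname{rank}(P_0-P_N)\le\|A_N\|_{\rm F}^2$. The conditional expected increase of $\|A_t\|_{\rm F}^2$ in one step is
$$\frac{2\tau}N\operatorname{Tr}(A_{t-1}P_{t-1}\rho P_{t-1})+\frac{\tau^2}{N^2}\mathbb E_\rho\|P_{t-1}SP_{t-1}\|_{\rm F}^2.$$
The trace is at most $\mu$, and Lemma 1 bounds the last term. Summing over $t$ finishes the proof. ∎

**Proposition 1.** *Let $\operatorname{rank}\rho\le r$ and $\gamma\in(0,1)$. From $O(dr^2\gamma^{-2}\log^6n)$ copies, one can find a projector $\Pi$ of rank at most $r$ such that $\operatorname{Tr}(\Pi\rho)\ge1-\gamma$ with probability at least $19/20$.*

*Proof.* We describe a round that halves the missing weight. Suppose that $\operatorname{rank}\Pi\le r$ and $\operatorname{Tr}[(I-\Pi)\rho]\le\mu\le1$. For $\beta\in(0,1)$, set
$$\tau=\frac{2r}{\beta^2\mu},\qquad N=\Big\lceil\frac{4C_0\tau^2d}\beta\Big\rceil,\qquad s_*=\frac{8r}{\beta^3},\qquad L=2+\lceil\log_{3/2}n\rceil.$$
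Note that $\tau\le N/d$. Define $s_0=d$ and $s_{i+1}=\max\{s_*,\,s_i^{3/2}/(2\sqrt d)\}$.

*Shrinking.* Start from $I-\Pi$. While $s_i>s_*$, run the walk on the current projector and replace it by the kept part. Abort if the new rank exceeds $s_{i+1}$.

If $i\ge1$ and $s_i>s_*$, then $n>\log(d/s_i)\ge(3/2)^{i-1}$, so there are at most $L$ walks. By Lemma 2, each walk discards expected weight at most $\beta\mu$, and its expected output rank is at most
$$\frac{4r}{\beta^2}+\frac{\beta s_i^{3/2}}{4\sqrt d}\le\beta s_{i+1}.$$
By Markov's inequality, we abort with probability at most $L\beta$. The total discarded weight exceeds $\mu/4$ with probability at most $4L\beta$. Otherwise, adding the last kept projector to $\Pi$ gives a projector $\Pi_1$ of rank at most $2s_*$ that misses weight at most $\mu/4$.

*Returning to rank $r$.* If $\operatorname{rank}\Pi_1\le r$, set $\Pi'=\Pi_1$. Otherwise, let $Y$ be the mean of $N$ fresh values of $\Pi_1S\Pi_1$, and let $B=\Pi_1\rho\Pi_1$. Lemma 1 gives
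$$\mathbb E\|Y-B\|_{\rm F}^2\le2C_0s_*d/N\le\beta^2\mu^2/r.$$
Let $\Pi'$ project onto the top $r$ eigenvectors of $Y$ in the range of $\Pi_1$. Choose a rank-$r$ projector $\Pi_B\preceq\Pi_1$ whose range contains the support of $B$. Since $\operatorname{Tr}(Y\Pi')\ge\operatorname{Tr}(Y\Pi_B)$,
$$\operatorname{Tr}B-\operatorname{Tr}(B\Pi')\le\operatorname{Tr}[(B-Y)(\Pi_B-\Pi')]\le\sqrt{2r}\,\|B-Y\|_{\rm F}.$$
This exceeds $\mu/4$ with probability at most $6\beta$. Thus, except with probability $11L\beta$, the round outputs a projector of rank at most $r$ that misses weight at most $\mu/2$. It uses $O(Ldr^2\beta^{-5}\mu^{-2})$ copies.

*Iteration.* Start from $\Pi=0$ and run $J=\lceil\log(1/\gamma)\rceil$ rounds. In round $j=0,\dots,J-1$, take $\mu=2^{-j}$ and $\beta=[400L(J-j)^2]^{-1}$. The failure probabilities sum to less than $1/20$. The number of copies is
$$O\Big(L^6dr^2\sum_{j<J}4^j(J-j)^{10}\Big)=O(L^6dr^2/\gamma^2).\qquad∎$$

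## Appendix D: Conditional duals

We say that an ensemble on one region has *cost* $(\lambda,C)$ if every positive definite state $\sigma$ has a dual $D_\sigma$, depending measurably on $\sigma$, with
$$\mathbb E_\sigma D_\sigma^2\preceq(q+C)\min\{\lambda,I+\sigma\}.\tag{7}$$
The minimum is taken eigenvalue by eigenvalue. By (2), the Clifford ensemble has cost $(2,0)$, with $D_\sigma=S$.

**Lemma 3.** *The Haar ensemble has cost $(\kappa,3)$.*

*Proof.* Work in an eigenbasis of $\sigma$, with eigenvalues $\sigma_i$. Let $z_i$ be the coordinates of the outcome vector. Set $W_i=|z_i|^2$, $Q=\sum_i\sigma_iW_i$ and $f_{ij}=\mathbb E[W_iW_j/Q]$. Define
$$(D_\sigma)_{ij}=\frac{z_i\bar z_j}{f_{ij}\,Q}\quad(i\ne j),\qquad(D_\sigma)_{ii}=S_{ii}.$$
The phases of the $z_i$ are uniform and independent of each other and of the moduli. Averaging over them shows that $\mathbb E[(D_\sigma)_{ij}\,z^\dagger Az]=A_{ij}$ for $i\neq j$, so $D_\sigma$ is a dual. It also shows that $\mathbb E_\sigma D_\sigma^2$ is diagonal. By (2), $\mathbb E_\sigma S_{ii}^2\le3$, and hence
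$$(\mathbb E_\sigma D_\sigma^2)_{ii}\le3+\sum_{j\ne i}f_{ij}^{-1}.$$

Write $W_i=qG_i/\sum_tG_t$ with independent mean-one exponentials $G_t$. The sum $\sum_tG_t$ has mean $q$ and is independent of $W$. By homogeneity,
$$f_{ij}=\mathbb E\frac{G_iG_j}{\sum_t\sigma_tG_t}.$$
Absorb the factor $G_j$ into its law, which changes its mean to $2$. Jensen's inequality in all variables except $G_i$ then gives
$$f_{ij}\ge\mathbb E\frac{G_i}{\sigma_iG_i+1-\sigma_i+\sigma_j}=\frac1{1+\sigma_j}\,\varphi\Big(\frac{\sigma_i}{1+\sigma_j}\Big).$$
The same argument applied to (1) gives $\varphi(a)\ge1/(1+a)$, and $\varphi\ge1/\kappa$ by definition. Therefore $f_{ij}^{-1}\le(1+\sigma_j)\min\{\kappa,1+\sigma_i\}$. Since $\sum_{j\ne i}(1+\sigma_j)\le q$, Eq. (7) follows. ∎

To combine the regions, we use the following inequality.

**Fact 1** (King [17]). *For random positive semidefinite matrices $R$ and $B$, possibly dependent, and $1\le p\le\infty$,*
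$$\|\mathbb E[R\otimes B]\|_p\le\|\mathbb ER\|_p\,\sup\|B\|_p.$$

*Proof.* By Carathéodory's theorem, it suffices to treat a finite sum $\sum_iR_i\otimes B_i$. With the block row $X=(\sqrt{R_1},\sqrt{R_2},\dots)$, this sum equals $(X\otimes I)\operatorname{diag}(I\otimes B_i)(X\otimes I)^\dagger$. The Lieb–Thirring inequality states that $\operatorname{Tr}(YZY^\dagger)^p\le\operatorname{Tr}[(Y^\dagger Y)^pZ^p]$ for $Z\succeq0$. It bounds the trace of the $p$th power of our sum by
$$\sum_i\operatorname{Tr}\big[((X^\dagger X)^p)_{ii}\big]\operatorname{Tr}B_i^p\le\operatorname{Tr}\Big(\sum_iR_i\Big)^p\max_i\operatorname{Tr}B_i^p.$$
The case $p=\infty$ follows by taking a limit. ∎

**Proposition 2.** *Suppose the ensemble in each region has cost $(\lambda,C)$, with $6/5\le\lambda\le2$. For every projector $\Pi$ of rank at most $r$, there is a dual $D$ on the whole system such that, for all states $\rho$,*
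$$\mathbb E_\rho\operatorname{Tr}(\Pi D^2)\le5e^C\,rd\,\lambda^{m'}.$$

*Proof.* First fix a positive definite state $\sigma$ on all regions. Let $\sigma^{(1)}$ be its marginal on the first region, and let
$$\sigma_{|v_1}=\frac{(v_1^\dagger\otimes I)\,\sigma\,(v_1\otimes I)}{v_1^\dagger\sigma^{(1)}v_1}$$
be the conditional state of the other regions. Define recursively
$$D_\sigma(v_1,\dots,v_\ell)=D_{\sigma^{(1)}}(v_1)\otimes D_{\sigma_{|v_1}}(v_2,\dots,v_\ell).$$

This is a dual. Indeed, averaging $D_\sigma\,v^\dagger Av$ over $v_2,\dots,v_\ell$ gives $D_{\sigma^{(1)}}(v_1)\otimes(v_1^\dagger\otimes I)A(v_1\otimes I)$ by induction. Averaging over $v_1$ then gives $A$. Its second moment satisfies
$$\mathbb E_\sigma D_\sigma^2=\mathbb E_{\sigma^{(1)}}\Big[D_{\sigma^{(1)}}(v_1)^2\otimes\mathbb E_{\sigma_{|v_1}}D_{\sigma_{|v_1}}^2\Big].\tag{8}$$

Choose $p=\ln q/\ln\lambda\ge1$, so that $\lambda^p=q$. By convexity,
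$$\min\{\lambda,1+x\}^p\le1+\frac{q-1}{\lambda-1}\,x\qquad(x\ge0).$$
The right side of (7) therefore has $p$-norm at most $(q+C)(6q)^{1/p}$. Its operator norm is at most $(q+C)\lambda$. Applying Fact 1 to (8) inductively, and using $(q+C)^\ell\le e^Cd$, we obtain
$$\|\mathbb E_\sigma D_\sigma^2\|_p\le e^Cd\,(6^\ell d)^{1/p},\qquad\|\mathbb E_\sigma D_\sigma^2\|_{\rm op}\le e^Cd\,\lambda^\ell.$$
We have $(6^\ell d/r)^{1/p}=\lambda^{\log_q(d/r)+\ell\log(6)/k}\le2\lambda^{m+3\ell/k}$. Hölder's inequality now gives
$$\mathbb E_\sigma\operatorname{Tr}(\Pi D_\sigma^2)\le2e^Crd\,\lambda^{m'}.$$

For an arbitrary state $\rho$, take $\sigma=(\rho+I/d)/2$. Since $\rho\preceq2\sigma$,
$$\max_\rho\inf_D\ \mathbb E_\rho\operatorname{Tr}(\Pi D^2)\le4e^Crd\,\lambda^{m'}.$$
The objective is convex on the convex set of duals. It is affine and continuous on the compact convex set of states. Under these conditions, the minimax theorem [22] allows the maximum and infimum to be exchanged, which proves the claim. ∎

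## Appendix E: Proof of Theorem 2

The three ensembles have cost $(\lambda,C)$ with $C$ constant, by Appendices D and F. We give one estimator for each term of the minimum. Both use the same random measurement on every copy, so the protocol is nonadaptive. Only the classical processing is sequential.

**Second term.** Apply Proposition 1 with $\gamma=\epsilon^2/16$. On success, the gentle measurement lemma gives $\|\rho-\Pi\rho\Pi\|_{\rm tr}\le2\sqrt\gamma=\epsilon/2$. Let $\hat\rho$ be the mean of $N$ fresh values of $\Pi S\Pi$. By Lemma 1,
$$\mathbb E\|\hat\rho-\Pi\rho\Pi\|_{\rm tr}^2\le C_0r^2d/N.$$
Taking $N=O(dr^2/\epsilon^2)$ gives total error at most $\epsilon$ with probability at least $9/10$. The number of copies is $O(dr^2\epsilon^{-4}\log^6n)$.

**First term.** Apply Proposition 1 with $\gamma=\epsilon/2$, and take the dual $D$ that Proposition 2 provides for $\Pi$. Let $Y$ be the mean of $N$ fresh values of $D$. With $\Pi^\perp=I-\Pi$, output
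$$\hat\rho=Y-\Pi^\perp Y\Pi^\perp.$$
Writing $E=Y-\rho$, we have $\hat\rho-\rho=E\Pi+\Pi E\Pi^\perp-\Pi^\perp\rho\Pi^\perp$. Consequently,
$$\|\hat\rho-\rho\|_{\rm tr}\le2\sqrt r\,\|E\Pi\|_{\rm F}+\frac\epsilon2,\qquad\mathbb E\|E\Pi\|_{\rm F}^2\le\frac{5e^Crd\lambda^{m'}}N.$$
Taking $N=O(\lambda^{m'}dr^2/\epsilon^2)$ gives error at most $\epsilon$ with probability at least $9/10$. The number of copies is $O\big((\lambda^{m'}+\log^6n)\,dr^2/\epsilon^2\big)$.

**Confidence.** Run the cheaper estimator independently $O(\log(1/\delta))$ times with accuracy $\epsilon/3$. With probability at least $1-\delta$, more than half of the runs succeed. Output any estimate that lies within $2\epsilon/3$ of more than half of the estimates. Such an estimate exists, and it is within $\epsilon$ of $\rho$. ∎

## Appendix F: Shallow circuits with cost $\kappa+\xi$

Fix $\xi\in(0,1/2]$ and let $\lambda=\kappa+\xi$. We construct an ensemble of depth $O(k)$ that gives an exact state 3-design and has cost $(\lambda,O(1))$. Constants in this appendix depend only on $\xi$. For bounded $q$, the Clifford ensemble suffices after enlarging $C$, so we assume that $q$ is large.

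**A polynomial weight.** Let $h_*(x)=\kappa/(a_*x+1-a_*)$. By (1),
$$\mathbb E[Gh_*(G)]=1,\qquad a_*\mathbb E[G^2h_*(G)^2]+(1-a_*)\mathbb E[Gh_*(G)^2]=\kappa.$$
The condition $\varphi'(a_*)=0$ says that the last two expectations are equal, so both equal $\kappa$. Polynomials are dense in $L^2((x+x^2)e^{-x}dx)$ on $[0,\infty)$. Approximating $h_*$ and rescaling, we obtain a real polynomial $h$ with
$$\mathbb E[Gh(G)]=1,\qquad\mathbb E[Gh(G)^2]\le\lambda,\qquad\mathbb E[G^2h(G)^2]\le\lambda.$$

**A polynomial dual for Haar measure.** Use the notation of Lemma 3. Call an index $i$ *heavy* if $\sigma_i\ge\lambda-1$, and *light* otherwise. At most four indices are heavy. For heavy $i$ and light $j$, set
$$D_{ij}=\overline{D_{ji}}=\frac{z_i\bar z_j\,h(W_i)}{\mathbb E[W_iW_jh(W_i)]}.$$
Take all other entries from $S$. As before, phase averaging shows that $D$ is a dual and that $\mathbb E_\sigma D^2$ is diagonal.

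The Haar moment of a degree-$t$ monomial in the $W_i$ equals the corresponding moment of the $G_i$, multiplied by $q^t/[q(q+1)\cdots(q+t-1)]=1+O(1/q)$. For heavy $i$ and light $j$, this gives
$$\mathbb E_\sigma|D_{ij}|^2\le\lambda(1+\sigma_j)+O(1/q).$$
The entries taken from $S$ satisfy $\mathbb E_\sigma|S_{ij}|^2\le1+\sigma_i+\sigma_j$, by (2). Summing over a heavy row gives at most $\lambda q+O(1)$. Summing over a light row gives at most $(1+\sigma_i)q+O(1)$. Thus (7) holds with $C=O(1)$.

**Replacing Haar measure.** Let $t=2\deg h+3$. The expectations above are linear functions of $\mathbb E(zz^\dagger)^{\otimes t}$, with norms $q^{O(t)}$ uniformly in $\sigma$.

For fixed $t$, local random circuits on a line of $k$ qubits form approximate unitary $t$-designs, with diamond-norm error $\zeta$, at depth $O(k+\log(1/\zeta))$ [23]. Take $\zeta=q^{-ct}$ for a sufficiently large constant $c$. Our ensemble applies a uniformly random Clifford circuit, followed by the inverse of a circuit from this design. Its depth is $O(k)$. The Clifford twirl makes the first three moments of $zz^\dagger$ exact, and does not increase the error in the $t$th moment.

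Under this ensemble, $\mathbb E_\sigma D^2$ differs from its Haar value by at most one in operator norm. The map $\mathcal A(X)=\mathbb E[D\,z^\dagger Xz]$ satisfies $\|\mathcal A(X)-X\|_{\rm F}\le q^{-4}\|X\|_{\rm F}$. We remove the remaining bias by setting
$$D'=D+S-\mathcal A(S).$$
Since $S$ is an exact dual,
$$\mathbb E[D'\,z^\dagger Xz]=\mathcal A(X)+X-\mathcal A(X)=X.$$
Finally, $\|D'-D\|_{\rm op}\le2q^{-3}$ and $\|\mathbb E_\sigma D^2\|_{\rm op}=O(q)$, so the correction changes the second moment by $O(1)$. The ensemble therefore has cost $(\kappa+\xi,O(1))$. ∎
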